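# Exact Dimension-Free Iteration Bounds for Active Set Methods with Few Negative Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** At each vertex it reaches, the Sequential Projection algorithm for linear programming releases every constraint with a negative multiplier. We determine exactly how long a run can be when these constraints are few. Consider instances with $n$ variables and $n+k$ constraints, and suppose that the $t$-th vertex has at most $g(t)$ negative multipliers, where $g$ is nondecreasing. We show that the number of iterations is at most an explicit number $L_k(g)$ that does not depend on $n$. For every $n\ge L_k(g)$ we construct a nondegenerate instance on which the algorithm attains this bound, however it breaks ties.

For constant $g$ the bound is $\binom{k+g}{g}$. For $g(t)=t$ it is exactly $\mathrm{Ack}(k,1)-1$, where $\mathrm{Ack}$ is the Ackermann function. The same numbers are the exact worst cases for the simplex method under the Bland, Dantzig and steepest edge rules, and the upper bound extends to concave quadratic programs. Our instances have at least as many variables as iterations, so the results concern dimension-free bounds and do not imply superpolynomial running times.

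**Key words:** Linear Programming, Active Set Methods, Monotone Paths, Ackermann Function, Quadratic Programming

## 1 Introduction

We study linear programs (LPs)

$$\max\ c^Tx\qquad\text{s.t.}\quad Ax\le b$$

with $n$ variables and $m>n$ constraints. Throughout, $k:=m-n$, which is the number of equations when the problem is put in standard form.

The Sequential Projection (SP) algorithm of Miller [13] follows projected gradients until it reaches a vertex, releases all constraints with negative multipliers, and repeats. Its analysis is organized around the number of constraints released. Lemmas 4 and 5 of [13] bound the number of iterations that release at most $g$ constraints by a quantity of order $\binom mg$. Corollary 1 of that paper turns this into a criterion for strong polynomiality, and its randomized algorithm makes a random choice only when the number exceeds a threshold.

We ask how much such information can ever say about the length of a run. Call a nondecreasing function $g$ from the positive integers to the positive integers an *allowance*. A run *obeys* $g$ if, for every $t$, its $t$-th vertex has at most $g(t)$ negative multipliers.

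Several earlier results bear on this question. For constant $g$, at most $\binom{k+g}{g}$ vertices have $g$ or fewer negative multipliers. This is the inequality behind McMullen's upper bound theorem [12] (see also Clarkson [3]), and it also follows from the skew form of Bollobás's theorem on pairs of sets [6, 9]. Whether an algorithm can visit all of these vertices, and no others, is a different matter. Pfeifle's monotone Hamilton paths on 4-polytopes [16] show that a simplex path can do so when $g\le2$. On the other hand, Pfeifle and Ziegler [17] showed that monotone paths cannot always attain the vertex count of the upper bound theorem. The classical long paths [1, 7, 10], and recent lower bounds for pivot rules and active set methods [2, 4], measure length against the size of the instance and do not address this restriction. For growing allowances, an inequality of Scott and Wilmer [18] gives $\sum_t\binom{k+g(t)}{k}^{-1}\le1$. When $g(t)=t$ and $k\ge2$, this does not limit the number of terms.

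In this paper we answer the question exactly, for every $k$ and every allowance, when $n$ is large. List vectors of $k$ nonnegative integers in decreasing lexicographic order, always taking as the $t$-th term the largest remaining vector whose entries sum to at most $g(t)$. Let $L_k(g)$ be the length of this list. We prove that no run obeying $g$ has more than $L_k(g)$ iterations. We also prove that, for every $n\ge L_k(g)$, there is an instance on which the SP algorithm obeys $g$ and takes exactly $L_k(g)$ iterations.

In particular, the bound $\binom{k+g}{g}$ is attained for all $k$ and all constants $g$. If the allowance grows by one in each iteration, the length of a run is still bounded in terms of $k$ alone, but by no primitive recursive function. For $g(t)=t$ the exact worst cases are as follows, where $2\uparrow\uparrow65536$ is a tower of $65536$ twos.

| $m-n$ | 1 | 2 | 3 | 4 | 5 |
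|---|---|---|---|---|---|
| iterations | 2 | 4 | 12 | 65532 | $2\uparrow\uparrow65536-4$ |

To our knowledge, neither the attainment of the bound for constant $g\ge3$ and all $k$, nor the results for growing allowances, were known before.

The upper bound converts a run into an ascending chain of polynomial ideals. Moreno Socías [14] showed that such chains can have Ackermannian length when the degrees grow linearly, and our use of Macaulay's theorem to compress the chain follows his approach. Lexicographically decreasing sequences are also the standard source of lower bounds for Dickson's lemma [5]. What we add is that improving sequences of vertices produce such chains, and that the longest chain is realized without loss by a run of the SP algorithm. Steering a Euclidean rule by a change of coordinates, as we do in Section 4.3, is an idea found in [2, 7].

Section 2 fixes notation and recalls the algorithm, which is all that we take from [13]. Section 3 proves the upper bound, and Section 4 constructs the instances. In Section 5 we evaluate the worst case for particular allowances, and Section 6 treats quadratic programs.

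## 2 Background theory and assumptions

Let $A_j$ be the $j$-th row of $A$, and let $P=\{x:Ax\le b\}$. We work in the setting of [13].

**Assumption 1 (Initial data).** $P$ has a vertex. An interior point of $P$ is given, together with a number $c_0$ larger than the optimal value.

**Assumption 2 (Nondegeneracy).** Exactly $n$ constraints are tight at each vertex, and $c$ is not a linear combination of fewer than $n$ rows of $A$.

The *multiplier vector* of a vertex $v$ is the unique $\mu\in\mathbb R^m$ that satisfies $A^T\mu=c$ and vanishes on the constraints that are slack at $v$. For every $x$ we have

$$c^Tx=c^Tv-\sum_{j=1}^m\mu_j\,(b_j-A_jx).\tag{1}$$

Thus the negative multipliers correspond to the improving edges at $v$.

The SP algorithm maintains a point $x\in P$ and a set $\mathcal A$ of constraints tight at $x$. It starts from the given interior point with $\mathcal A=\emptyset$. For $|\mathcal A|<n$ define

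$$d(\mathcal A):=\operatorname{argmin}\{\|d\|:\ c^Td=1,\ A_jd=0\text{ for }j\in\mathcal A\}.$$

The projection of $x$ onto the set where the objective equals $c_0$ and the constraints of $\mathcal A$ are tight is $x+(c_0-c^Tx)\,d(\mathcal A)$. This point is infeasible. The algorithm moves toward it as far as $P$ permits, possibly by a step of length zero, and adds one blocking constraint to $\mathcal A$. If several constraints block at once, any of them may be chosen.

An *iteration* repeats this step until $|\mathcal A|=n$. It corresponds to one call of the Process and Find procedure of [13]. Let $v^t$ be the vertex at which iteration $t$ ends, let $\mu^t$ be its multiplier vector, and let

$$\mathcal A_t^-:=\{j:\mu_j^t<0\}.$$

If this set is empty, the algorithm stops. Otherwise it removes $\mathcal A^-_t$ from $\mathcal A$ and begins the next iteration.

The values $c^Tv^t$ increase strictly. Indeed, steps of length zero at $v^t$ can only restore constraints of $\mathcal A^-_t$. If all but one have been restored, then $d(\mathcal A)$ points along an improving edge and the next step has positive length.

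## 3 An upper bound on the number of iterations

### 3.1 The greedy sequence

Let $\mathbb N=\{0,1,\dots\}$. For $u\in\mathbb N^k$ let $|u|$ be the sum of its entries. We write $u\succ w$ if the first nonzero entry of $u-w$ is positive.

**Definition 1.** The *greedy sequence* of an allowance $g$ starts with $u^1=(g(1),0,\dots,0)$. If $u^t\ne0$, then $u^{t+1}$ is the $\succ$-largest $u\prec u^t$ with $|u|\le g(t+1)$. Since $\succ$ well-orders $\mathbb N^k$, the sequence reaches $0$. Its number of terms, including $0$, is $L_k(g)$.

Because $g$ is nondecreasing, $u^{t+1}$ arises from $u^t$ by a simple rule. Subtract one from the last nonzero entry, say the $i$-th. If $i<k$, raise entry $i+1$ so that the entries sum to $g(t+1)$. For $k=3$ and $g(t)=t$ the sequence is

$$100,\ 020,\ 012,\ 011,\ 010,\ 006,\ 005,\ 004,\ 003,\ 002,\ 001,\ 000.$$

**Lemma 1.** *If $w^1\succ\dots\succ w^T$ lie in $\mathbb N^k$ and $|w^t|\le g(t)$ for all $t$, then $T\le L_k(g)$.*

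**Proof:** Clearly $w^1\preceq u^1$. If $w^t\preceq u^t$ and $t<T$, then $w^{t+1}$ is a candidate in the definition of $u^{t+1}$. Hence $u^{t+1}$ exists and $w^{t+1}\preceq u^{t+1}$. □

### 3.2 Key theorems

We identify a monomial of $\mathbb R[y_1,\dots,y_k]$ with its exponent vector. We need one classical result.

**Macaulay's theorem** ([11]; see [8, Section 6.3]). *Let $J$ be a monomial ideal. In each degree $d$, replace the monomials of $J$ by the same number of $\succ$-largest monomials of degree $d$. The resulting monomials span an ideal $J^{\mathrm{lex}}$.*

**Theorem 1.** *Let $g$ be an allowance and let $p^1,\dots,p^T\in\mathbb R^k$. Suppose that for each $t$ some polynomial $f_t$ of degree at most $g(t)$ is nonzero at $p^t$ and vanishes at $p^{t+1},\dots,p^T$. Then $T\le L_k(g)$.*

**Proof:** For $0\le t\le T$ let $I_t$ be the ideal of polynomials that vanish at $p^{t+1},\dots,p^T$. Then $I_{t-1}\subseteq I_t$ and $f_t\in I_t\setminus I_{t-1}$. Define leading monomials by comparing degrees first and breaking ties by $\succ$. Let $J_t$ be the ideal spanned by the leading monomials of the nonzero elements of $I_t$, so that $J_{t-1}\subseteq J_t$.

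Choose an element of $I_t\setminus I_{t-1}$ whose leading monomial is smallest, and let $d_t$ be its degree. Then $d_t\le g(t)$. This monomial is not in $J_{t-1}$, since otherwise we could cancel it by subtracting an element of $I_{t-1}$. So $J_t$ has more monomials of degree $d_t$ than $J_{t-1}$ has. It follows that $J^{\mathrm{lex}}_{t-1}\subseteq J^{\mathrm{lex}}_t$, and that there is a monomial

$$w^t\in J_t^{\mathrm{lex}}\setminus J_{t-1}^{\mathrm{lex}}\qquad\text{with}\quad|w^t|=d_t.$$

The vectors $w^1,\dots,w^T$ are distinct. We claim that

$$s<t\ \text{ and }\ w^s\prec w^t\quad\Longrightarrow\quad d_t<d_s.\tag{2}$$

Suppose instead that $d_t\ge d_s$, and obtain $w'$ by adding $d_t-d_s$ to the last entry of $w^s$. Then $w'\in J_s^{\mathrm{lex}}$ and $|w'|=d_t$. If $w^s$ and $w^t$ differ in their first $k-1$ entries, then $w^t\succ w'$. Otherwise $w^t=w'$. In both cases $w^t\in J_s^{\mathrm{lex}}\subseteq J_{t-1}^{\mathrm{lex}}$, a contradiction.

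Now sort the vectors in decreasing order, and suppose that $w^t$ receives position $r$. Let $s\le t$ be the smallest index with $w^s\preceq w^t$. The vectors $w^1,\dots,w^{s-1}$ are all larger than $w^t$, so $r\ge s$. By (2),

$$|w^t|\le d_s\le g(s)\le g(r).$$

The sorted sequence therefore satisfies the hypothesis of Lemma 1. □

**Theorem 2.** *Let $g$ be an allowance. Let $v^1,\dots,v^T$ be vertices with strictly increasing objective values such that $v^t$ has at most $g(t)$ negative multipliers. Then $T\le L_{m-n}(g)$.*

**Proof:** The multiplier vectors $\mu^t$ lie in the affine space $\{\mu:A^T\mu=c\}$, which has dimension $k$. On this space consider the polynomials

$$f_s(\mu)=\prod_{j:\ \mu^s_j<0}\mu_j.$$

The degree of $f_s$ is at most $g(s)$, and $f_s(\mu^s)\ne0$. If $t>s$, then $c^Tv^t>c^Tv^s$. By (1), some constraint $j$ with $\mu_j^s<0$ is slack at $v^t$. Then $\mu_j^t=0$, and so $f_s(\mu^t)=0$. Theorem 1 applies. □

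The vertices need not be adjacent, so Theorem 2 covers every method that improves from vertex to vertex, as well as every subsequence of a run.

## 4 Instances that attain the bound

Fix $k\ge1$ and an allowance $g$. Let $u^1,\dots,u^T$ be the greedy sequence, let $n\ge T$, and let $m=n+k$. We first design the multipliers, then build a polytope that has them, and finally choose coordinates in which the SP algorithm follows the intended path.

### 4.1 The multipliers

We give each index $j\in\{1,\dots,m\}$ a *level* $\ell(j)\in\{1,\dots,k\}$.

- For $2\le t\le T$, the level $\ell(t)$ is the position of the entry that decreases from $u^{t-1}$ to $u^t$. We call this transition *step* $t$.
- The index $n+i$ has level $i$.
- The remaining indices $1,T+1,\dots,n$ are *spare*, and have level $1$.

Let $B_1=\{n+1,\dots,n+k\}$. Obtain $B_t$ from $B_{t-1}$ by replacing its member of level $\ell(t)$ with $t$. Each $B_t$ has one member of every level, and it will be the set of slack constraints at $v^t$.

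An *$i$-phase* is a maximal interval of times $[s,s']\subseteq[1,T]$ such that the steps $s+1,\dots,s'$ all have level at least $i$. Within an $i$-phase, entry $i$ changes only at steps of level $i$, and each of these subtracts one. Moreover $u_i^{s'}=0$, because either $s'=T$ or the last nonzero entry of $u^{s'}$ comes before position $i$. Hence $u_i^t$ is the number of steps of level $i$ that come after time $t$ in its $i$-phase. The set

$$S_t:=\{j:\ t<j\le T,\ \text{the times $t$ and $j$ lie in the same $\ell(j)$-phase}\}$$

therefore satisfies

$$|S_t|=|u^t|,\qquad\text{and}\qquad\min S_t=t+1\ \text{ if }t<T.\tag{3}$$

For $\pi\in\mathbb R^k$ put $\sigma_i(\pi)=\pi_1+\dots+\pi_{i-1}$. We look for affine functions of the form

$$h_j(\pi)=\pi_{\ell(j)}-\lambda_j\,\sigma_{\ell(j)}(\pi)-\gamma_j,\qquad\lambda_j\ge0.\tag{4}$$

The equations $h_j(\pi)=0$, $j\in B_t$, form a triangular system. Let $\pi^t$ be its solution.

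**Lemma 2.** *There are integers $\lambda_j\ge0$ and $\gamma_j$ such that, for every $t$ and every $j\notin B_t$, the value $h_j(\pi^t)$ is negative if $j\in S_t$ and positive otherwise.*

**Proof:** We proceed level by level. Suppose that the functions of level less than $i$ have been defined and have the required signs. They determine the first $i-1$ coordinates of every $\pi^t$.

A step of level at least $i$ does not change these coordinates. A step $t$ of level $l<i$ leaves the coordinates before $l$ unchanged. It increases coordinate $l$, because $h_t(\pi^{t-1})<0=h_t(\pi^t)$. It does not decrease coordinates $l+1,\dots,i-1$, because all $\lambda_j\ge0$. Consequently $\sigma_i(\pi^t)$ is constant on each $i$-phase and increases strictly from one $i$-phase to the next.

Put $h_{n+i}(\pi)=\pi_i$, and treat the $i$-phases in order. Consider the phase that begins at time $s$. Let $j_0$ be the member of $B_s$ of level $i$, whose function is already defined. Let $j_1<\dots<j_r$ be the steps of level $i$ in the phase. Define

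$$h_{j_a}(\pi)=h_{j_0}(\pi)-a-\Lambda\bigl(\sigma_i(\pi)-\sigma_i(\pi^s)\bigr),\qquad a=1,\dots,r,\tag{5}$$

where $\Lambda$ is a positive integer. These functions have the form (4). For $t<s$, the coordinate $\pi_i^t$ is already determined and $\sigma_i(\pi^t)<\sigma_i(\pi^s)$. So we can choose $\Lambda$ large enough that $h_{j_a}(\pi^t)>0$ for all $t<s$ and $1\le a\le r$.

When all phases have been treated, fix a time $t$. The indices of level $i$ that are not spare fall into three groups.

1. Steps in later $i$-phases have positive values at $\pi^t$, by the choice of $\Lambda$.
2. Steps after $t$ in the current $i$-phase have negative values. Indeed, if $j_{a'}\in B_t$, then (5) gives $h_{j_a}(\pi^t)=a'-a$. These are the members of $S_t$ of level $i$.
3. The other indices have belonged to one of $B_1,\dots,B_t$. For every phase that begins at a time $s\le t$, (5) gives $h_{j_0}(\pi^t)>h_{j_1}(\pi^t)>\dots>h_{j_r}(\pi^t)$. So the values of these indices decrease strictly in their order of entry. The last of them lies in $B_t$ and has value zero, and hence the rest have positive values.

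Finally, for a spare index put $h_j(\pi)=\pi_1+1$. This is positive at every $\pi^t$, since $\pi_1^t\ge\pi_1^1=0$. □

For example, let $k=2$ and $g(t)=t$, so that the greedy sequence is $10,02,01,00$. We may take

$$h_2=\pi_1-1,\qquad h_3=\pi_2-3\pi_1+2,\qquad h_4=\pi_2-3\pi_1+1.$$

The points $\pi^t$ are $(0,0),(1,0),(1,1),(1,2)$, and the numbers of negative values at them are $1,2,1,0$.

### 4.2 The polytope

Consider the problem

$$\max\ \sum_{j=1}^m\gamma_jz_j\qquad\text{s.t.}\quad\sum_{\ell(j)=i}z_j=1+\sum_{\ell(j)>i}\lambda_jz_j\quad(i=1,\dots,k),\qquad z\ge0.\tag{6}$$

Reading the equations in the order $i=k,\dots,1$ shows the following.

- The feasible set is bounded and contains a strictly positive point.
- Every feasible point has a positive variable in each level, so at most $n$ of its variables vanish.
- Any choice of one index from each level is the support of a vertex.

Let $v^t$ be the vertex with support $B_t$. The equations express $z_{n+1},\dots,z_m$ as affine functions of $z_1,\dots,z_n$. Thus (6) is an LP over a full-dimensional, primal nondegenerate polytope in $\mathbb R^n$, with the $m$ constraints $z_j\ge0$.

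Multiplying the $i$-th equation by $\pi_i$ and adding gives

$$\sum_j\gamma_jz_j=\sum_i\pi_i-\sum_jh_j(\pi)\,z_j.$$

Comparison with (1) shows that the multipliers at $v^t$ are $\mu_j^t=h_j(\pi^t)$. By Lemma 2, the negative ones are exactly those indexed by $S_t$, and the other tight constraints have positive multipliers. Releasing constraint $t+1$ at $v^t$ leads along an improving edge to $v^{t+1}$, and $v^T$ is optimal.

From now on $z$ denotes $(z_1,\dots,z_n)$, and we write the objective as $\bar c^{\,T}z$ plus a constant. The sign conditions on the multipliers of tight constraints are strict, so they survive a small rational perturbation of $\bar c$. We choose the perturbation so that Assumption 2 holds and $1+\sum_j\bar c_j\ne0$.

### 4.3 The coordinates

We present the instance to the algorithm in the variables

$$x_j=R^j\,(z_j+\bar c^{\,T}z),\qquad j=1,\dots,n,$$

where $R$ is a large integer. This change of variables is invertible because $1+\sum_j\bar c_j\neq0$, and it does not affect multipliers. We continue to describe a direction $d$ by its $z$-coordinates. If $\bar c^{\,T}d=1$, the squared length that the algorithm minimizes is

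$$\sum_{j=1}^nR^{2j}(d_j+1)^2.\tag{7}$$

For a set $S$ of constraints tight at $v^t$, let $d^{t,S}$ be the direction taken when the active set consists of the other constraints tight at $v^t$.

**Lemma 3.** *The following holds if $R$ is large enough. Suppose that either*

*(a) $t<T$ and $t+1\in S\subseteq S_t$, or*

*(b) $t=1$ and $S=\{1,\dots,s\}$ for some $1\le s\le n$.*

*Then $d^{t,S}_j<0$ for every $j\in S$ other than $q:=\min S$.*

**Proof:** The directions that keep the active constraints tight are parametrized freely by $(d_j)_{j\in S}$. By (1), they satisfy

$$\bar c^{\,T}d=-\sum_{j\in S}\mu_j^t\,d_j.\tag{8}$$

Since $\mu^t_q\ne0$, one such direction $d^*$ has $\bar c^{\,T}d^*=1$ and $d_j^*=-1$ for all $j\in S\setminus\{q\}$. It does not depend on $R$.

In both cases every constraint $j$ with $q<j\le n$ is tight at $v^t$, because $B_t\subseteq B_1\cup\{2,\dots,t\}$. If such a $j$ is not in $S$, then $d_j=0$ for all the directions under consideration, and its term in (7) is constant. Comparing the minimizer $d=d^{t,S}$ with $d^*$ therefore gives

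$$\sum_{j\in S\setminus\{q\}}R^{2j}(d_j+1)^2\ \le\ \sum_{j\le q}R^{2j}(d^*_j+1)^2\ \le\ CR^{2q}.$$

Here $C$ is independent of $R$, and one value serves for the finitely many pairs $(t,S)$. If $R^2>C$, then $|d_j+1|<1$ for all $j\in S\setminus\{q\}$. □

Fix such an $R$.

**Lemma 4.** *If $\delta>0$ is small enough and the SP algorithm starts from $z=(\delta,\delta^2,\dots,\delta^n)$, then it visits exactly $v^1,\dots,v^T$, however ties are broken.*

**Proof:** The vertex $v^1$ is the origin, and the constraints $n+1,\dots,m$ are slack near it. So the starting point is interior.

We claim that the first iteration adds the constraints $n,n-1,\dots,1$ in this order. Suppose that the active set is $\{s+1,\dots,n\}$ and that $z_j=\delta^j(1+O(\delta))$ for $j\le s$. The current direction $d$ does not depend on $\delta$, and $d_s<0$. For $s\ge2$ this is case (b) of Lemma 3. For $s=1$ it follows from (8), since the spare constraint $1$ has a positive multiplier. A step of length $O(\delta^s)$ therefore brings $z_s$ to zero. It preserves the estimates for $j<s$ and meets no other constraint. This proves the claim, and the first iteration ends at $v^1$.

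Now suppose that an iteration ends at $v^t$ with $t<T$. The algorithm releases $S_t$. Let $S$ be the set of released constraints that have not yet been restored, and suppose that $t+1\in S$ and $|S|\ge2$. By case (a) of Lemma 3, every constraint in $S\setminus\{t+1\}$ blocks the step at once. Constraint $t+1$ does not: all multipliers in (8) are negative and $\bar c^{\,T}d=1$, which forces $d_{t+1}>0$.

So the step has length zero and restores a member of $S\setminus\{t+1\}$. Whichever member is chosen, the process continues until $S=\{t+1\}$. The algorithm then moves along the edge to $v^{t+1}$, where the iteration ends. □

## 5 Worst-case complexity

We can now combine the two halves.

**Theorem 3.** *Let $k\ge1$ and let $g$ be an allowance.*

1. *On any instance with $m-n=k$ that satisfies Assumptions 1 and 2, a run of the SP algorithm that obeys $g$ has at most $L_k(g)$ iterations.*
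2. *For every $n\ge L_k(g)$ there is such an instance, with $n$ variables, integer $A,b,c$ and a bounded feasible region, on which every run from the given interior point obeys $g$ and has exactly $L_k(g)$ iterations.*
3. *On that instance the simplex method, started at $v^1$, visits the same vertices under Bland's rule, Dantzig's rule and the Euclidean steepest edge rule.*

**Proof:** Statement 1 is Theorem 2. Statement 2 follows from Lemma 4 and (3), since $|u^t|\le g(t)$. The data can be made integral because multiplying constraints or the objective by positive numbers does not change the path of the algorithm.

For statement 3, Bland's rule releases $\min S_t=t+1$. Multiplying constraint $j$ by $\rho^j$ divides its multiplier by $\rho^j$. We include this scaling in the instance, with $\rho$ a large integer, so that Dantzig's rule also selects the least index.

For the steepest edge rule, let $e$ and $e'$ be the directions of the edges at $v^t$ that release $t+1$ and some other $j\in S_t$, scaled to improve the objective by one. By Lemma 3, the shortest vector of the form $(1-\theta)e+\theta e'$ has $\theta<0$. The squared length is strictly convex in $\theta$, so $e$ is shorter than $e'$. □

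For a constant allowance $g$, the greedy sequence lists all $u\in\mathbb N^k$ with $|u|\le g$. This gives the sharp dimension-free form of Lemma 5 of [13].

**Corollary 1.** *For every integer $g\ge1$, at most $\binom{m-n+g}{g}$ iterations of any run end with $g$ or fewer negative multipliers. If $n\ge\binom{m-n+g}{g}$, some run has exactly this many iterations, all of this kind.*

The randomized algorithm of [13] with threshold $K\ge g$ makes no random choice on this instance, so it performs the same run.

Next recall that the Ackermann function is defined by

$$\mathrm{Ack}(0,a)=a+1,\quad \mathrm{Ack}(k+1,0)=\mathrm{Ack}(k,1),\quad \mathrm{Ack}(k+1,a+1)=\mathrm{Ack}\bigl(k,\mathrm{Ack}(k+1,a)\bigr).$$

**Corollary 2.** *If $g(t)=t+a$ with $a\in\mathbb N$, then $L_k(g)=\mathrm{Ack}(k+1,a)-a-1$. In particular, over all instances with $m-n=k$, the longest run that obeys $g(t)=t$ has exactly $\mathrm{Ack}(k,1)-1$ iterations.*

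**Proof:** For $\beta\in\mathbb N$, let $l_k(\beta)$ be the length of the greedy sequence for the bounds $\beta,\beta+1,\dots$. We take $l_0(\beta)=1$ and $l_k(0)=1$. Put $G_k(\beta)=\beta+l_k(\beta)+1$, so that $G_0(\beta)=\beta+2$ and $G_k(0)=2$.

The first entry of the greedy sequence takes the values $\beta,\dots,0$ in $\beta+1$ rounds. In each round, the other entries run through the greedy sequence in $\mathbb N^{k-1}$ for some initial bound $\beta'$. In the first round $\beta'=0$. From one round to the next, the allowance grows by $l_{k-1}(\beta')$ and the first entry falls by one, so $\beta'$ becomes $G_{k-1}(\beta')$. Adding up over the rounds shows that $G_k(\beta)$ is the result of applying $G_{k-1}$ to $0$ a total of $\beta+1$ times. Hence

$$G_k(\beta+1)=G_{k-1}(G_k(\beta)).$$

The functions $\alpha_k(a):=G_k(a+1)-1$ therefore satisfy

$$\alpha_0(a)=a+2,\qquad\alpha_k(0)=\alpha_{k-1}(1),\qquad\alpha_k(a+1)=\alpha_{k-1}(\alpha_k(a)).$$

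Since $\mathrm{Ack}(1,a)=a+2$, we get $\alpha_k(a)=\mathrm{Ack}(k+1,a)$. Finally, $L_k(g)=l_k(a+1)=\alpha_k(a)-a-1$. □

Linear growth is not needed for this behaviour. The next result locates the change between logarithmic and polynomial allowances. Thresholds of this type are familiar for fast-growing hierarchies [15].

**Corollary 3.** *Let $C>0$ and the integer $r\ge1$ be fixed.*

1. *If $g(t)\le C\log_2(t+1)$ for all $t$, then $L_k(g)\le2^{O(k)}$.*
2. *If $g(t)=\lceil t^{1/r}\rceil$, then there is a constant $k_0$ such that $L_{k+k_0}(g)\ge\mathrm{Ack}(k,1)-1$ for all $k\ge1$.*

**Proof:** For statement 1, write $L=L_k(g)$ and $\theta=2^{-1/(2C)}$. The terms of the greedy sequence are distinct and have sum at most $g(L)$. So

$$L\le\binom{k+g(L)}{k}\le(1-\theta)^{-k}\theta^{-g(L)}\le(1-\theta)^{-k}\sqrt{L+1},$$

which gives $L\le2(1-\theta)^{-2k}$.

For statement 2, let $u^1,u^2,\dots$ be the greedy sequence in $\mathbb N^k$ for the allowance $t\mapsto t$. We build a decreasing sequence in $\mathbb N^p\times\mathbb N^k\times\mathbb N^r$. It begins with the first $p$ unit vectors. Then, for each $s$ in turn, it lists in decreasing order the block of all vectors $(0,u^s,w)$ with $|w|\le s$. The vectors in block $s$ have sum at most $2s$, and the block starts at position $p+\binom{r+s}{r+1}$. The binomial coefficient has degree $r+1$ in $s$. So for a suitable $p$ depending only on $r$, this position is at least $(2s)^r$ for all $s$. Lemma 1 and Corollary 2 give the claim with $k_0=p+r$. □

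A run has at most $\binom{n+k}{k}\le(n+1)^k$ iterations. Any instance that attains the bound of Corollary 2 must therefore have an Ackermannian number of variables, as ours does.

## 6 Quadratic programming

Now consider maximizing $F(x)=c^Tx+\frac12x^TQx$ over $P$, where $Q$ is symmetric, negative semidefinite and of rank $r$. We assume only that the rows of $A$ and $Q$ together span $\mathbb R^n$, and that $m-n+r\ge1$.

Call $(x,\mu)$ a *stationary pair* if $x\in P$, $A^T\mu=c+Qx$, and $\mu$ vanishes on the constraints that are slack at $x$. These are the points at which primal active set methods, including the quadratic algorithm of [13], inspect multipliers.

**Theorem 4.** *Let $g$ be an allowance. Let $(x^t,\mu^t)$, $t=1,\dots,T$, be stationary pairs with strictly increasing values $F(x^t)$ such that $\mu^t$ has at most $g(t)$ negative entries. Then $T\le L_{m-n+r}(g)$. For given $m-n$, $r$ and $g$, some instance has a sequence of stationary pairs that attains this bound.*

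**Proof:** The vectors $\mu^t$ lie in the affine space $\{\mu:A^T\mu-c\in\operatorname{range}Q\}$, which has dimension $m-n+r$. For $s<t$, concavity gives

$$0<F(x^t)-F(x^s)\le(c+Qx^s)^T(x^t-x^s)=-\sum_j\mu^s_j\,(b_j-A_jx^t).$$

So some $j$ has $\mu_j^s<0$ and $\mu_j^t=0$, and we conclude as in Theorem 2.

For equality, take the instance of Theorem 3 with $k=m-n+r$, and append $r$ unconstrained variables $y$ with objective term $-\frac12\|y\|^2$. □

## 7 Conclusion

Among bounds that depend only on $m-n$ and on a nondecreasing allowance for the number of negative multipliers, $L_{m-n}(g)$ cannot be lowered by even one iteration. The upper bound uses only the fact that the constraints released at one vertex are never again all tight, which is the first statement of Theorem 4 in [13]. No further geometric property of the SP algorithm can therefore improve a bound of this kind.

Two questions remain open. The first is the least number of variables needed to attain $\binom{k+g}{g}$ for constant $g$. Our construction uses $\binom{k+g}{g}$ variables, while four suffice for simplex paths when $g=2$ [16]. We do not know whether a number polynomial in $k$ and $g$ suffices in general. The second is the exact worst case when $g$ is not required to be nondecreasing, where the sorting step in the proof of Theorem 1 no longer applies.
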